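# Maximization of Stability Radii for Dissipative Hamiltonian Systems: Hidden Convexity for Matched Modifications of Bounded Frobenius Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dissipative Hamiltonian (DH) system $\dot x=(J-R)Qx$ is Lyapunov stable, but its stability radius may be small. We ask how large the radius can be made by a modification of prescribed size. This is a non-convex, non-smooth problem with up to $n^2$ complex parameters. We consider the complex unstructured restricted radii, modifications that act through the same left restriction matrix as the uncertainty, and a bound on the Frobenius norm in energy coordinates. For stabilizable DH systems we show that this problem is equivalent to a semidefinite program, and that every stationary point is a global maximizer. Convex side constraints are allowed if they satisfy a closure condition. In particular, the results cover the maximization of the distance to instability, in energy coordinates, over structure-preserving modifications of $J$ and $R$, or over added damping alone.

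For asymptotically stable DH systems with rational data and no side constraints, the maximal radius can be approximated to any relative accuracy in polynomial time. The problem becomes NP-hard if either the semidefiniteness of $R$ or the closure condition is dropped. For large asymptotically stable systems, with no side constraints or with dissipative modifications, we give a subspace framework whose iteration bound does not depend on the order of the system. Each iteration involves a one-dimensional frequency search.

**Key words.** Dissipative Hamiltonian System, Robust Stability, Stability Radius, Eigenvalue Optimization, Semidefinite Programming, Algebraic Riccati Equation, Subspace Framework.

**AMS subject classifications.** 93D09, 93B36, 90C22, 90C26, 65F15

## 1 Introduction

A linear *dissipative Hamiltonian (DH) system* is given by

$$\dot x=(J-R)Qx, \tag{1.1}$$

where $J=-J^H$, $R=R^H\ge0$ and $Q=Q^H>0$ belong to $\mathbb C^{n\times n}$. The energy $\frac12x^HQx$ cannot grow along solutions, so (1.1) is Lyapunov stable. The structure alone does not say how much uncertainty the system tolerates. This is measured by the *stability radii* of Mehl, Mehrmann and Sharma [19]; see [3, 4] for recent developments.

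Aliyev, Mehrmann and Mengi [2] gave subspace frameworks that compute these radii for large systems. At the end of their paper they raise the question of maximizing the radii when the coefficients depend on parameters. This question arises whenever a computed radius is too small.

**Example 1.1.** At a fixed rotation speed, the disk brake model in [2] has the form

$$M\ddot q+(D+D_G)\dot q+(K_E+N)q=0,$$

with $M,K_E>0$, $D\ge0$ and $D_G=-D_G^H$. For $N=0$ it is a DH system. The circulatory term $N$ is uncertain and may cause squeal. Suppose that we may replace $D$ and $K_E$ by $D+\delta D$ and $K_E+\delta K$, not necessarily symmetric, subject to

$$\|\delta D\,M^{-1/2}\|_F^2+\|\delta K\,K_E^{-1/2}\|_F^2\le\kappa^2. \tag{1.2}$$

Which choice keeps the brake asymptotically stable for the largest spectral-norm ball of complex matrices $N$?

Problems of this type are usually treated by local methods [6, 8, 10]; see [21] for a recent account of matrix nearness problems. The subspace frameworks in [1, 20] find global optima. However, they solve their reduced problems by global search in the parameter space, which limits them to a few parameters.

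For ${\mathcal H}_\infty$ state feedback *without* a bound on the gain matrix, a classical change of variables leads to linear matrix inequalities [5]. Under suitable assumptions, stationary points of that problem are globally optimal [11, 28]. The change of variables does not preserve the convexity of a norm bound on the gain, and the bound is commonly replaced by a sufficient condition.

We show that for DH systems the norm bound can be handled exactly. We assume that the modification is *matched*, i.e., that it enters through the same left restriction matrix as the uncertainty. Its size is measured by the Frobenius norm in energy coordinates, as in (1.2). Convex side constraints must satisfy the closure condition in Definition 2.2. Our results concern the complex unstructured radii and are as follows.

1. For stabilizable DH systems, the square of the maximal radius is the value of a semidefinite program (SDP). One Riccati equation turns a feasible point of the SDP into a modification that is at least as good (Theorem 3.4).
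2. Under the same assumptions, every stationary point of the original problem is a global maximizer (Theorem 3.5).
3. For asymptotically stable DH systems with rational data and no side constraints, the maximal radius can be approximated in polynomial time (Theorem 4.2). Without $R\ge0$, or without the closure condition, this task is NP-hard (Theorem 4.3).
4. For asymptotically stable systems and three basic design sets, a subspace framework needs a number of iterations that is bounded independently of $n$ (Theorem 5.1).

Thus the DH structure, which is usually valued because it guarantees stability, also makes an otherwise NP-hard design problem convex.

Some ingredients are classical. The Riccati step is a form of Kalman's return difference identity [17]. Optimizing a squared magnitude and then taking a minimum-phase factor is a known device in filter design [27] and phase retrieval [15]. The new observation is that, for a DH system, passing to the minimum-phase factor cannot increase the cost of the modification.

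Section 2 defines the problem. Section 3 contains the two characterizations of the maximal radius, and Section 4 discusses complexity. Section 5 is devoted to large-scale systems.

## 2 Stability Radii and Admissible Modifications

We call a matrix *stable* if all its eigenvalues have negative real part. We write $\Lambda(\cdot)$ for the spectrum and $\|\cdot\|$ for the Euclidean and spectral norms. We also set $\langle X,Y\rangle:=\operatorname{Re}\operatorname{tr}X^HY$.

**Definition 2.1.** For a stable $A\in\mathbb C^{n\times n}$ and restriction matrices $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$, the *restricted stability radius* is

$$r(A;B,C):=\inf\{\|\Delta\| : \Delta\in\mathbb C^{m\times p},\ \Lambda(A-B\Delta C)\cap \mathrm i\mathbb R\neq\emptyset\}.$$

The three unstructured radii in [2, 19] arise when one of $J,R,Q$ is perturbed by a term $B\Delta C$. We modify the same coefficient by a term $BK$. In the energy coordinates $Q^{1/2}x$, the system matrix becomes $\widetilde A-\widetilde B\widetilde K-\widetilde B\Delta\widetilde C$. Here $\widetilde A=Q^{1/2}(J-R)Q^{1/2}$, and the other matrices are as follows.

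| coefficient | $\widetilde B$ | $\widetilde C$ | $\widetilde K$ |
|---|---|---|---|
| $R+B(K+\Delta C)$ or $J-B(K+\Delta C)$ | $Q^{1/2}B$ | $CQ^{1/2}$ | $KQ^{1/2}$ |
| $Q+B(K+\Delta C)$ | $Q^{1/2}(R-J)B$ | $CQ^{-1/2}$ | $KQ^{-1/2}$ |

The size of the modification is $\|\widetilde K\|_F$. From now on we work in these coordinates and drop the tildes, so that

$$A=J-R,\qquad J=-J^H,\qquad R=R^H\ge0. \tag{2.1}$$

**Standing assumptions.** The pair $(A,B)$ is stabilizable, the function $C(sI-A)^{-1}B$ is not identically zero, and $\kappa>0$.

Stabilizability is automatic if $A$ is stable, but lossless systems with $R=0$ are also allowed. The second assumption only excludes infinite radii.

We write $A_K:=A-BK$ and call $K$ *stabilizing* if $A_K$ is stable. For such $K$ we put $r(K):=r(A_K;B,C)$.

**Definition 2.2.** A closed convex set $\mathcal K\subseteq\mathbb C^{m\times n}$ with $0\in\mathcal K$ is an *admissible design set* if

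$$K+B^HX\in\mathcal K\qquad\text{for all }K\in\mathcal K\text{ and all }X=X^H\ge0. \tag{2.2}$$

With $\mathcal K_\kappa:=\{K\in\mathcal K:\|K\|_F\le\kappa\}$, the *maximal stability radius* is

$$\rho(\kappa):=\sup\{r(K): K\in\mathcal K_\kappa\text{ is stabilizing}\}. \tag{2.3}$$

Except in Theorem 4.3, we assume (2.1) and that $\mathcal K$ is admissible. The set in (2.3) then contains $tB^H$ for small $t>0$. Indeed, let $y$ be a left eigenvector of $A-tBB^H$ for an eigenvalue in the closed right half-plane. Taking the real part of $y^H(A-tBB^H)y$ gives $B^Hy=0$, which contradicts stabilizability.

**Example 2.3.** The following design sets are admissible.

**(a)** $\mathcal K=\mathbb C^{m\times n}$, for arbitrary $B$ and $C$. Example 1.1 is of this type, with state $(M^{1/2}\dot q,\,K_E^{1/2}q)$ and

$$B=\begin{bmatrix}M^{-1/2}\\0\end{bmatrix},\quad C=\begin{bmatrix}0&K_E^{-1/2}\end{bmatrix},\quad K=\begin{bmatrix}\delta D\,M^{-1/2}&\delta K\,K_E^{-1/2}\end{bmatrix}.$$

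The modified system need not be dissipative with respect to the original energy.

**(b)** Let $B=I$, let $C$ be arbitrary, and let $\mathcal J$ be a closed convex set of skew-Hermitian matrices containing $0$. Take

$$\mathcal K=\{\delta R-\delta J:\ \delta J\in\mathcal J,\ \delta R=\delta R^H,\ R+\delta R\ge0\},$$

or the smaller set in which $\delta R\ge0$. Every modified matrix $(J+\delta J)-(R+\delta R)$ then has DH structure, and the budget reads $\|\delta J\|_F^2+\|\delta R\|_F^2\le\kappa^2$. The set $\mathcal J$ may describe a linear dependence of $\delta J$ on bounded parameters. For $\mathcal J=\{0\}$ only the damping is modified.

Since $r(A;B,C)=r(A^H;C^H,B^H)$, the same modifications of $J$ and $R$ are also covered when the uncertainty is $B\Delta$ with an arbitrary $B$.

For $B=C=I$ the radius is the distance to instability. It then equals the radius under Hermitian perturbations. To see this, let a unit vector $x$ and $\omega\in\mathbb R$ minimize the norm of $y=(A_K-\mathrm i\omega I)x$. Minimality in $\omega$ makes $x^Hy$ real, so a Hermitian matrix of norm $\|y\|$ maps $x$ to $y$.

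Problem (2.3) is not convex. For $A=0$ and $B=C=I$ of order two, $K=I+4e_1e_2^T$ and $K^T$ are stabilizing, but their mean is not. Nor does more damping always help. The distance to instability of $\left[\begin{smallmatrix}-d&1\\-1&0\end{smallmatrix}\right]$ tends to zero as $d\to\infty$.

## 3 Characterizations for the Maximal Stability Radius

We use three known results. They are the formula for the complex radius [14], the strict Kalman–Yakubovich–Popov lemma [16, 22], and the existence of stabilizing solutions of Riccati equations [18, 29].

**Theorem 3.1.** *Let $A_0\in\mathbb C^{n\times n}$, and put $F_0(\omega):=(\mathrm i\omega I-A_0)^{-1}B$ where this is defined.*

**(i)** *If $A_0$ is stable, then $r(A_0;B,C)=1/\max_{\omega\in\mathbb R}\|CF_0(\omega)\|$.*

**(ii)** *Let $A_0$ be stable, and let $\Pi$ be Hermitian of order $n+m$ with a positive definite trailing $m\times m$ block. Then*

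$$\begin{bmatrix}F_0(\omega)\\I\end{bmatrix}^H\Pi\begin{bmatrix}F_0(\omega)\\I\end{bmatrix}>0\quad\text{for all }\omega\in\mathbb R$$

*if and only if $\Pi>\left[\begin{smallmatrix}A_0^HP+PA_0&PB\\B^HP&0\end{smallmatrix}\right]$ for some Hermitian $P$.*

**(iii)** *Let $(A_0,B)$ be stabilizable and $S=S^H\ge0$. Suppose that $Sx\ne0$ for every eigenvector $x$ of $A_0$ with a purely imaginary eigenvalue. Then*

$$A_0^HX+XA_0-XBB^HX+S=0$$

*has a unique Hermitian solution for which $A_0-BB^HX$ is stable. This solution satisfies $X\ge0$.*

Part (i) lets us write the radius as a minimum over a set that does not depend on $K$, namely

$$\mathcal B:=\{(x,u):\ \|Cx\|=1,\ (\mathrm i\omega I-A)x=Bu\text{ for some }\omega\in\mathbb R\}.$$

This set is nonempty by the standing assumptions. It is closed, because $\|x\|\ge1/\|C\|$ on $\mathcal B$, so that $\omega$ is bounded on bounded subsets of $\mathcal B$.

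**Lemma 3.2.** *For every stabilizing $K$ we have $r(K)=\min_{(x,u)\in\mathcal B}\|u+Kx\|$. This does not require $R\ge0$.*

*Proof.* With $v=u+Kx$, the equation $(\mathrm i\omega I-A)x=Bu$ is equivalent to $x=(\mathrm i\omega I-A_K)^{-1}Bv$. The assertion follows from Theorem 3.1 (i). ∎

In particular, $0<\rho(\kappa)<\infty$.

### 3.1 A Semidefinite Program

For $\tau>0$ and Hermitian $P$, define

$$\Psi_\tau(K,P):=A^HP+PA+\tau C^HC+(K-B^HP)^H(K-B^HP).$$

Expanding the last term gives

$$\Psi_\tau(K,P)-K^HK=A_K^HP+PA_K+PBB^HP+\tau C^HC. \tag{3.1}$$

Let $K$ be stabilizing, and apply Theorem 3.1 (i) and (ii) with $A_0=A_K$ and $\Pi=\operatorname{diag}(-\tau C^HC,I)$. After taking a Schur complement we obtain

$$r(K)^2>\tau\quad\Longleftrightarrow\quad\Psi_\tau(K,P)<K^HK\ \text{ for some Hermitian }P. \tag{3.2}$$

The matrix inequality in (3.2) fails to be convex only because of its right-hand side. We replace $K^HK$ by a variable $T\ge K^HK$, and we drop the requirement that $K$ be stabilizing. The next lemma shows that both relaxations can be undone.

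**Lemma 3.3.** *Let $\tau>0$, and let $K$, $T=T^H$ and $P=P^H$ satisfy $T\ge K^HK$ and $\Psi_\tau(K,P)<T$. Then*

$$A_K^HX+XA_K-XBB^HX+T-K^HK=0 \tag{3.3}$$

*has a unique Hermitian solution $X$ for which $\widehat K:=K+B^HX$ is stabilizing. Moreover, $X\ge0$ and*

$$r(\widehat K)^2>\tau,\qquad \|\widehat K\|_F^2=\operatorname{tr}T-2\operatorname{tr}(RX)\le\operatorname{tr}T. \tag{3.4}$$

*Proof.* Put $S:=T-K^HK\ge0$. Suppose that $A_Kx=\mathrm i\omega x$ with $x\ne0$ and $\omega\in\mathbb R$. Then $x^H(A_K^HP+PA_K)x=0$, and (3.1) yields

$$x^HSx>\|B^HPx\|^2+\tau\|Cx\|^2\ge0.$$

The pair $(A_K,B)$ is stabilizable because $(A,B)$ is. Hence Theorem 3.1 (iii) provides $X\ge0$ such that $A_{\widehat K}=A_K-BB^HX$ is stable.

Equation (3.3) can be written as

$$K^HB^HX+XBK+XBB^HX=A^HX+XA+S.$$

Adding $K^HK$ to both sides, we get

$$\widehat K^H\widehat K=T+A^HX+XA. \tag{3.5}$$

Since $\widehat K-B^H(P+X)=K-B^HP$, it follows that

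$$\Psi_\tau(\widehat K,P+X)=\Psi_\tau(K,P)+A^HX+XA<T+A^HX+XA=\widehat K^H\widehat K.$$

Thus $r(\widehat K)^2>\tau$ by (3.2).

Finally, take the trace in (3.5) and use $A+A^H=-2R$. This gives the identity in (3.4). The inequality holds because $R\ge0$ and $X\ge0$. ∎

We can now state the first main result.

**Theorem 3.4.** *Consider a DH system (2.1) that satisfies the standing assumptions, and an admissible design set $\mathcal K$. For $K\in\mathcal K$, Hermitian $T,P$ and $\tau>0$, consider the linear matrix inequalities*

$$\begin{bmatrix}T&K^H\\K&I\end{bmatrix}\ge0,\qquad
\begin{bmatrix}T-A^HP-PA-\tau C^HC&K^H-PB\\K-B^HP&I\end{bmatrix}>0. \tag{3.6}$$

**(i)** *The maximal stability radius satisfies*

$$\rho(\kappa)^2=\sup\{\tau:\ (K,T,P,\tau)\text{ satisfies (3.6) and }\operatorname{tr}T\le\kappa^2\}. \tag{3.7}$$

*For every feasible point of (3.7), the matrix $\widehat K$ of Lemma 3.3 belongs to $\mathcal K_\kappa$, is stabilizing, and satisfies $r(\widehat K)^2>\tau$.*

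**(ii)** *For every fixed $\tau>0$,*

$$\inf\{\|K\|_F^2: K\in\mathcal K\text{ stabilizing},\ r(K)^2>\tau\}=\inf\{\operatorname{tr}T:\ (K,T,P)\text{ satisfies (3.6)}\}.$$

**(iii)** *Suppose that there are no $x\neq0$ and $\omega\in\mathbb R$ with $Cx=0$ and $(\mathrm i\omega I-A)x\in\operatorname{Im}B$. Then the supremum in (2.3) is attained.*

*Proof.* **(i), (ii)** By Schur complements, (3.6) says that $T\ge K^HK$ and $\Psi_\tau(K,P)<T$.

Let $K\in\mathcal K$ be stabilizing with $r(K)^2>\tau$. By (3.2), the inequalities (3.6) hold with $T=K^HK$ and a suitable $P$. For this choice $\operatorname{tr}T=\|K\|_F^2$.

Conversely, let (3.6) hold. Lemma 3.3 gives a stabilizing $\widehat K$ with $r(\widehat K)^2>\tau$ and $\|\widehat K\|_F^2\le\operatorname{tr}T$. By (2.2) we have $\widehat K\in\mathcal K$. These two implications prove both assertions.

**(iii)** A maximizing sequence has a limit point $K\in\mathcal K_\kappa$. The eigenvalues of $A_K$ lie in the closed left half-plane. By Lemma 3.2, $\|u+Kx\|\ge\rho(\kappa)>0$ for all $(x,u)\in\mathcal B$.

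Suppose that $A_Kx=\mathrm i\omega x$ with $x\ne0$. Then $(\mathrm i\omega I-A)x=-BKx$, so $Cx\ne0$. After scaling, $(x,-Kx)\in\mathcal B$, which contradicts the preceding inequality. Hence $K$ is stabilizing and $r(K)=\rho(\kappa)$. ∎

Problem (3.7) is convex for every admissible $\mathcal K$. It is an SDP whenever $\mathcal K$ is described by linear matrix inequalities. Part (ii) gives the distance to the nearest system with a prescribed stability radius.

**Remark.** Suppose that $A,B,C$ are real and $\mathcal K$ is closed under complex conjugation. Averaging a feasible point with its conjugate gives a real feasible point, and the corresponding $X$ is real by uniqueness. So real modifications suffice, although the uncertainty is complex.

Also, $\widehat K$ does not depend on $C$, $P$ or $\tau$. Several requirements $r(A_K;B,C_j)^2>\tau_j$ can therefore be imposed simultaneously and exactly, with a separate $P_j$ for each.

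### 3.2 Stationary Points

The SDP is not the only way to find the optimum, as the original problem has no spurious stationary points.

We call a stabilizing $K\in\mathcal K_\kappa$ *stationary* if the one-sided derivative of $r$ at $K$ in the direction $K'-K$ is nonpositive for all $K'\in\mathcal K_\kappa$. These derivatives exist, as the next proof shows. Every local maximizer is stationary.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, every stationary point $K$ satisfies $r(K)=\rho(\kappa)$ and $\|K\|_F=\kappa$. If $R>0$, then there is also a constant $c>0$ such that*

$$r(K')^2\le r(K)^2-c\,\|K'-K\|_F^2\quad\text{for all stabilizing }K'\in\mathcal K_\kappa,$$

*so that $K$ is the only maximizer.*

*Proof.* We first derive multipliers. For $K'$ near $K$, the radius $r(K')$ and the resolvent of $A_{K'}$ on the imaginary axis are uniformly bounded. The minimizers in Lemma 3.2 therefore stay in a fixed compact subset of $\mathcal B$.

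Let $\mathcal B_K$ be the compact set of minimizers at $K$. By Danskin's theorem [7], the derivative of $r^2$ at $K$ in a direction $E$ exists and equals

$$\min_{(x,u)\in\mathcal B_K}2\langle(u+Kx)x^H,E\rangle.$$

We apply the minimax theorem to $\mathcal K_\kappa$ and the convex hull of the matrices $(u+Kx)x^H$. Both sets are compact and convex. Stationarity then gives finitely many $(x_j,u_j)\in\mathcal B_K$, with frequencies $\omega_j$, and weights $\mu_j\ge0$ with $\sum_j\mu_j=1$, such that

$$W:=\sum_j\mu_j(u_j+Kx_j)x_j^H$$

is normal to $\mathcal K_\kappa$ at $K$.

The point $0\in\mathcal K$ lies in the interior of the ball. Hence the normal cone of $\mathcal K_\kappa$ is the sum of the normal cones of the ball and of $\mathcal K$ [23, Corollary 23.8.1]. This means that

$$W=\lambda K+\Xi,\qquad\lambda\ge0,\qquad\lambda(\|K\|_F-\kappa)=0, \tag{3.8}$$

where $\langle\Xi,K'-K\rangle\le0$ for all $K'\in\mathcal K$. Taking $K'=K+B^HX$ with arbitrary $X\ge0$ shows that $B\Xi+\Xi^HB^H\le0$.

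Next we put

$$Z:=\sum_j\mu_jx_jx_j^H,\qquad H:=\sum_j\mu_j\omega_jx_jx_j^H,\qquad Y:=\lambda I-Z,$$

and show that $Y\ge0$. By (3.8), $KY=\sum_j\mu_ju_jx_j^H-\Xi$. Since $Bu_j=(\mathrm i\omega_jI-A)x_j$, we get $BKY=\mathrm iH-AZ-B\Xi$, and hence

$$A_KY=\lambda A-\mathrm iH+B\Xi.$$

The matrix $H$ is Hermitian, so adding the conjugate transpose yields

$$A_KY+YA_K^H=-2\lambda R+B\Xi+\Xi^HB^H\le0. \tag{3.9}$$

As $A_K$ is stable, this Lyapunov equation implies $Y\ge0$. Since $Z\ne0$, it follows that $\lambda>0$, and thus $\|K\|_F=\kappa$. If $R>0$, then the right-hand side of (3.9) is negative definite and $Y>0$.

Finally, let $K'\in\mathcal K_\kappa$ be stabilizing and put $E:=K'-K$. By Lemma 3.2 and (3.8),

$$\begin{aligned}
r(K')^2&\le\sum_j\mu_j\|u_j+K'x_j\|^2\\
&=r(K)^2+2\langle W,E\rangle+\operatorname{tr}(EZE^H)\\
&\le r(K)^2+2\lambda\langle K,E\rangle+\lambda\|E\|_F^2-\operatorname{tr}(EYE^H)\\
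&=r(K)^2+\lambda(\|K'\|_F^2-\kappa^2)-\operatorname{tr}(EYE^H)\\
&\le r(K)^2-\lambda_{\min}(Y)\|E\|_F^2 .
\end{aligned}$$

This proves both assertions. ∎

Consequently, any local method for (2.3) that converges to a stationary point has found a global maximizer.

## 4 Complexity of the Maximization Problem

In the rest of the paper $A$ is stable. We write

$$F(\omega):=(\mathrm i\omega I-A)^{-1}B,\qquad f:=\max_{\omega\in\mathbb R}\|F(\omega)\|,$$

$$\Phi(\omega;K,T,\tau):=I+KF(\omega)+F(\omega)^HK^H+F(\omega)^H(T-\tau C^HC)F(\omega).$$

We also introduce the compact convex set

$$\mathcal F_0:=\{(K,T):\ K\in\mathcal K,\ T=T^H\ge K^HK,\ \operatorname{tr}T\le\kappa^2\}.$$

The variable $P$ can now be eliminated.

**Lemma 4.1.** *Let $A$ in (2.1) be stable and let $\mathcal K$ be admissible.*

**(i)** *Let $(K,T)\in\mathcal F_0$ and $\tau,\varepsilon>0$. Suppose that $\Phi(\omega;K,T,\tau)>-\varepsilon I$ for all $\omega\in\mathbb R$. Then $(K,T,\tau)/(1+\varepsilon)$, together with a suitable $P$, is feasible for (3.7).*

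**(ii)** *We have*

$$\rho(\kappa)^2=\max\{\tau\ge0:\ (K,T)\in\mathcal F_0,\ \Phi(\omega;K,T,\tau)\ge0\text{ for all }\omega\in\mathbb R\}. \tag{4.1}$$

*Proof.* By Theorem 3.1 (ii), the second inequality in (3.6) has a solution $P$ if and only if $\Phi(\omega;K,T,\tau)>0$ for all $\omega$.

Dividing $(K,T,\tau)$ by $1+\varepsilon$ keeps $(K,T)$ in $\mathcal F_0$ and replaces $\Phi$ by $(\Phi+\varepsilon I)/(1+\varepsilon)$. This proves (i). Letting $\varepsilon\to0$ shows that (4.1) and (3.7) have the same supremum.

Every feasible point of (4.1) satisfies

$$\tau\|CF(\omega)\|^2\le(1+\kappa f)^2\quad\text{for all }\omega. \tag{4.2}$$

So the feasible set is compact, and the supremum is attained. ∎

We call an instance *rational* if $\kappa^2$ and the real and imaginary parts of $A,B,C$ are rational.

**Theorem 4.2.** *Consider rational instances of (2.1) with stable $A$ and $\mathcal K=\mathbb C^{m\times n}$. Then $\rho(\kappa)$ can be computed to relative accuracy $\varepsilon$ in time polynomial in the input length $\ell$ and in $\log(1/\varepsilon)$.*

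*Proof.* We apply the ellipsoid method [9] to (4.1). We need balls of radii $2^{\pm\operatorname{poly}(\ell)}$ around and inside the feasible set, and a polynomial-time separation procedure.

The function $\|F(\omega)\|_F^2$ is rational, with degree and coefficient length polynomial in $\ell$. Its maximum is therefore a root of a nonzero integer polynomial of polynomial size, so $f\le2^{\operatorname{poly}(\ell)}$. The numerators of $CF$ have degree less than $n$, so $CF(\omega)\ne0$ for some $\omega\in\{1,\dots,n\}$. Together with (4.2), this gives the outer ball.

At the point $K=0$, $T=\frac{\kappa^2}{2n}I$, $\tau=\tau_0:=\kappa^2/(2n\|C\|_F^2)$ we have $\Phi\ge I$. By the bound on $f$, a ball of radius $2^{-\operatorname{poly}(\ell)}$ about this point is feasible. Also $\rho(\kappa)^2\ge\tau_0$, so absolute accuracy can be converted to relative accuracy.

Separation from the constraints $(K,T)\in\mathcal F_0$ and $\tau\ge0$ is standard. For the remaining constraint, note that $\Phi(\omega)\ge0$ if and only if all coefficients of the polynomial $t\mapsto\det(tI+\Phi(\omega))$ are nonnegative. At a rational query point, these coefficients are rational functions of $\omega$ that can be computed in polynomial time. Real root isolation either verifies that they are nonnegative on $\mathbb R$, or gives a rational $\omega$ with $\Phi(\omega)\not\ge0$. In the latter case, symmetric elimination gives a vector $u$ with rational real and imaginary parts and $u^H\Phi(\omega)u<0$. This expression is affine in $(K,T,\tau)$, so it defines a separating hyperplane. ∎

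The next result shows that neither structural hypothesis can be dropped, unless $\mathrm P=\mathrm{NP}$. In it, $\rho(\kappa)$ is still defined by (2.3).

**Theorem 4.3.** *Consider rational instances with $m=1$ and stable $A=J-R$. It is NP-hard to distinguish*

$$\rho(\kappa)^2\ge\frac54-\frac1{40n}\qquad\text{from}\qquad\rho(\kappa)^2\le\frac54-\frac1{20n}$$

*in each of the following settings.*

**(i)** *$\mathcal K=\mathbb C^{1\times n}$, and the Hermitian matrix $R$ may be indefinite.*

**(ii)** *$R>0$, and $\mathcal K$ is a linear subspace, given by integer equations, that need not satisfy (2.2).*

*Proof.* Let $\Theta$ be a nonnegative integer matrix with $q$ columns and all row sums equal to $4$. We ask whether $\Theta s=0$ for some $s\in\{-1,1\}^q$. This is the satisfiability problem for the relation "exactly two of four", which is NP-complete by Schaefer's theorem [24].

*The instances.* Put $d:=2q$, $n:=2d$, $\delta:=1/(400d^2)$ and $\kappa^2:=d/4$. Let $\mathbf 1\in\mathbb R^d$ be the vector of ones, and define

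$$A_0:=\operatorname{diag}(\mathrm ij-\delta)_{j=1}^d\oplus\operatorname{diag}(\mathrm ij-\delta^3)_{j=1}^d,\qquad
B_0:=\begin{bmatrix}\delta\mathbf 1\\\delta^3\mathbf 1\end{bmatrix},\qquad C_0:=\begin{bmatrix}0&I_d\end{bmatrix}.$$

For a row vector $K_0=(k_1,\dots,k_d,l_1,\dots,l_d)$, let $LK_0^T$ be the vector that lists

- $l_1,\dots,l_d$,
- $k_j+k_{j+q}$ for $j=1,\dots,q$,
- the entries of $\Theta(k_1,\dots,k_q)^T$.

This defines an integer matrix $L$.

For (ii) we take $(A,B,C)=(A_0,B_0,C_0)$, $K=K_0$ and $\mathcal K=\{K_0:LK_0^T=0\}$.

For (i) we put $\Gamma:=I+\delta^{-2}L^TL$ and take

$$A=\Gamma^{-1}A_0\Gamma,\qquad B=\Gamma^{-1}B_0,\qquad C=C_0\Gamma,\qquad K=K_0\Gamma.$$

Here $\|K\|_F^2\ge\|K_0\|_F^2+2\delta^{-2}\|LK_0^T\|^2$.

In both settings, $K_0$ gives an element of $\mathcal K_\kappa$ if $LK_0^T=0$ and $\|K_0\|_F\le\kappa$. Conversely, every element of $\mathcal K_\kappa$ satisfies

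$$\|K_0\|_F\le\kappa,\qquad\|LK_0^T\|\le\delta\kappa. \tag{4.3}$$

By Lemma 3.2, a stabilizing $K$ has the radius

$$r(K)=\min_{\omega\in\mathbb R}\frac{\big|1+\sum_jk_jg_j(\omega)+\sum_jl_jh_j(\omega)\big|}{\big(\sum_j|h_j(\omega)|^2\big)^{1/2}}, \tag{4.4}$$

where

$$g_j(\omega)=\frac{\delta}{\delta+\mathrm i(\omega-j)},\qquad h_j(\omega)=\frac{\delta^3}{\delta^3+\mathrm i(\omega-j)}.$$

*A solution gives a large radius.* Let $\Theta s=0$. Put $k_j=-k_{j+q}=\mathrm is_j/2$ for $j\le q$, and let all $l_j=0$. Then $K\in\mathcal K_\kappa$.

Given $\omega$, let $j\in\{1,\dots,d\}$ be nearest to $\omega$. For $j'\ne j$ we have $|g_{j'}|\le2\delta$ and $|h_{j'}|\le2\delta^3$. Thus $|KF(\omega)|\le\frac12+d\delta<1$. Hence no matrix $A-tBK$ with $0\le t\le1$ has a purely imaginary eigenvalue, and $K$ is stabilizing.

If $|\omega-j|\le\delta^2$, then $|g_j-1|\le\delta$, and the quotient in (4.4) is at least

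$$\frac{\sqrt5/2-d\delta}{1+\delta}\ge\frac{\sqrt5}2-2d\delta.$$

Otherwise $|h_j|\le\delta$. The numerator is then at least $1/4$ and the denominator at most $2\delta$, so the quotient exceeds $2$. Therefore

$$\rho(\kappa)^2\ge\tfrac54-5d\delta=\tfrac54-\tfrac1{40n}.$$

*A large radius gives a solution.* Let $K\in\mathcal K_\kappa$ be stabilizing, with $r(K)^2>\frac54-\frac1{20n}=\frac54-10d\delta$. By (4.3), the moduli of the entries of $K_0$ sum to at most $d$. Evaluating the quotient in (4.4) at $\omega=j$ thus gives

$$r(K)\le|1+k_j|+\delta\kappa+d\delta.$$

We also apply this to the partner index $j\pm q$, and use $|k_j+k_{j\pm q}|\le\delta\kappa$ and $2\kappa\le d$. For both signs and all $j\le d$ we obtain $|1\pm k_j|\ge r(K)-2d\delta$. Hence

$$|1\pm k_j|^2\ge\tfrac54-\eta,\qquad\eta:=15d\delta.$$

It follows that

$$a_j:=|k_j|^2-\tfrac14+\eta\ge2|\operatorname{Re}k_j|,\qquad\sum_{j=1}^da_j\le\kappa^2-\tfrac d4+d\eta=d\eta.$$

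So $|\operatorname{Re}k_j|\le d\eta/2$ and $\big||k_j|-\frac12\big|\le2d\eta$. Consequently there are signs $s_j$ with

$$|k_j-\mathrm is_j/2|\le3d\eta=45d^2\delta.$$

Let $s=(s_1,\dots,s_q)^T$. By (4.3), each entry of $\frac12\Theta s$ has modulus at most $\delta\kappa+180d^2\delta\le181/400<\frac12$. Since $\Theta s$ is an integer vector, $\Theta s=0$. ∎

Part (ii) shows that arbitrary linear parametrizations of the modification are intractable, even if the nominal system is DH. Part (i) also explains the choice of norm. Every stable matrix has a representation (1.1) for some $Q$. Hence the energy weight in the budget cannot be replaced by an arbitrary weight.

## 5 Computation of the Maximal Radius for Large-Scale Problems

The SDP (3.7) has matrix variables of order $n$, which is prohibitive for large systems. Following the pattern of [2], we alternate between solving a reduced problem and expanding a subspace by a solution of a shifted linear system. The reduced problems are relaxations of (4.1), as in exchange methods for semi-infinite programming [13]. We select their minimum-norm points, an idea that goes back to Haugazeau [12].

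We treat the following design sets.

- **(a)** $\mathcal K=\mathbb C^{m\times n}$, with arbitrary $B$.
- **(b)** $B=I$, and either $\mathcal K=\{K:K=K^H\ge0\}$ or $\mathcal K=\{K:K+K^H\ge0\}$. In both cases the modified system is again DH.

Fix a target $\tau>0$ for the squared radius. Given frequencies $\omega_j$ and unit vectors $u_j\in\mathbb C^m$, put $x_j:=F(\omega_j)u_j$ and

$$\varphi_j(K,T):=u_j^H\Phi(\omega_j;K,T,\tau)u_j=1+2\operatorname{Re}(u_j^HKx_j)+x_j^HTx_j-\tau\|Cx_j\|^2.$$

We define

$$\mathcal F_k:=\{(K,T)\in\mathcal F_0:\ \varphi_j(K,T)\ge0\text{ for }j=1,\dots,k\},$$

and use the Euclidean norm given by $\|(K,T)\|_*^2:=\|K\|_F^2+\kappa^{-2}\|T\|_F^2$.

In case (a), the columns of $U_k$ and $V_k$ are orthonormal bases of $\operatorname{span}\{u_j\}_{j\le k}$ and $\operatorname{span}\{x_j\}_{j\le k}$, respectively. In case (b), the columns of $U_k=V_k$ are an orthonormal basis of $\operatorname{span}\{x_j,u_j\}_{j\le k}$. The reduced problem is

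$$\min\big\{\|(K,T)\|_*:\ K=U_k\widetilde KV_k^H,\ T=V_k\widetilde TV_k^H,\ (K,T)\in\mathcal F_k\big\}. \tag{5.1}$$

This is an SDP in matrices $\widetilde K,\widetilde T$ with at most $2k$ rows and columns. It involves only $U_k^Hu_j$, $V_k^Hx_j$ and $\|Cx_j\|$.

---

**Algorithm 1.** Subspace framework for attaining a target stability radius.

**Input:** A stable DH matrix $A$, matrices $B,C$, a design set of type (a) or (b), and $\kappa,\tau,\varepsilon>0$.

Set $K_0=0$ and $T_0=0$. For $k=1,2,\dots$:

1. Find $\omega_k\in\mathbb R$ and a unit vector $u_k$ with $u_k^H\Phi(\omega_k;K_{k-1},T_{k-1},\tau)u_k\le-\varepsilon$.
2. If there is no such pair, solve (3.3) for $(K,T)=(K_{k-1},T_{k-1})/(1+\varepsilon)$ and **return** $\widehat K$.
3. Solve $(\mathrm i\omega_kI-A)x_k=Bu_k$, and form $U_k,V_k$.
4. If (5.1) is infeasible, **return** "target not attainable". Otherwise let $(K_k,T_k)$ be its solution.

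---

**Theorem 5.1.** *Let $A$ in (2.1) be stable, let $\mathcal K$ be of type (a) or (b), and put $\gamma:=\kappa f$. For every choice of the pairs in step 1, Algorithm 1 terminates after at most*

$$1+\frac{2\gamma^2(4+\gamma^2)}{\varepsilon^2}$$

*iterations.*

**(i)** *If it stops in step 2, then $\widehat K\in\mathcal K_\kappa$ is stabilizing and $r(\widehat K)^2>\tau/(1+\varepsilon)$.*

**(ii)** *If it stops in step 4, then $\rho(\kappa)^2<\tau$.*

*Proof.* Let $\Pi_U:=U_kU_k^H$ and $\Pi_V:=V_kV_k^H$, and consider the map

$$(K,T)\mapsto(\Pi_UK\Pi_V,\ \Pi_VT\Pi_V).$$

It leaves $\varphi_1,\dots,\varphi_k$ unchanged, and it increases neither $\operatorname{tr}T$ nor $\|\cdot\|_*$. It also preserves membership in $\mathcal K$. If $T\ge K^HK$, then

$$\Pi_VT\Pi_V\ge\Pi_VK^HK\Pi_V\ge(\Pi_UK\Pi_V)^H(\Pi_UK\Pi_V).$$

So the map sends $\mathcal F_k$ into itself. Hence (5.1) is feasible if and only if $\mathcal F_k\ne\emptyset$. In that case $z_k:=(K_k,T_k)$ is the minimum-norm point of $\mathcal F_k$. The same is true for $z_0=0$.

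Assertion (i) follows from Lemma 4.1 (i) and Theorem 3.4 (i). For (ii), suppose that $\tau\le\rho(\kappa)^2$. Then the pair $(K,T)$ of a maximizer of (4.1) belongs to every $\mathcal F_k$, so the algorithm cannot stop in step 4.

It remains to count the iterations. If iteration $k$ is completed, then $\varphi_k(z_k)\ge0$ and $\varphi_k(z_{k-1})\le-\varepsilon$. As $\|x_k\|\le f$, we get

$$\varepsilon\le2f\|K_k-K_{k-1}\|_F+f^2\|T_k-T_{k-1}\|_F\le f\sqrt{4+\gamma^2}\,\|z_k-z_{k-1}\|_*.$$

The point $z_{k-1}$ is the projection of the origin onto the convex set $\mathcal F_{k-1}$, which contains $z_k$. Therefore

$$\|z_k\|_*^2\ge\|z_{k-1}\|_*^2+\|z_k-z_{k-1}\|_*^2\ge\|z_{k-1}\|_*^2+\frac{\varepsilon^2}{f^2(4+\gamma^2)}.$$

On $\mathcal F_0$ both $\|K\|_F^2$ and $\|T\|_F$ are at most $\operatorname{tr}T\le\kappa^2$, so $\|z_k\|_*^2\le2\kappa^2$. Thus at most $2\gamma^2(4+\gamma^2)/\varepsilon^2$ iterations are completed. ∎

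The bound depends on the system only through $\gamma$, and does not otherwise involve $n$, $m$ or $\|A\|$. For $B=C=I$, the number $\gamma$ is the ratio of the budget to the initial distance to instability. Lemma 3.2 gives $r(0)\le\rho(\kappa)\le(1+\gamma)r(0)$, so bisection in $\tau$ yields a nearly optimal modification.

Steps 1 to 3 still involve the full system. Step 1 is an eigenvalue optimization problem in one variable, similar to the evaluation of a stability radius. Any violating pair may be used, so a local search suffices as long as it finds one. The guarantee in (i), however, requires a global verification that no such pair remains. The single large Riccati equation in step 2 has a constant term of rank at most $2k$.

## 6 Concluding Remarks

We have studied the maximization of the complex unstructured stability radii of a stabilizable DH system over matched modifications of bounded Frobenius norm in energy coordinates. For admissible design sets the problem has an exact convex formulation, and all its stationary points are global maximizers. The dissipation matrix enters through the trace identity (3.4) and the Lyapunov equation (3.9). If it may be indefinite, the problem is NP-hard. The results are theoretical, and we have not tested Algorithm 1 numerically.

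Several variants are not covered:

- the real stability radius, and the Hermitian radius with a nontrivial restriction matrix;
- structure-preserving modifications when the uncertainty is restricted on both sides;
- simultaneous modifications of $Q$ and $J-R$.

Design sets that prescribe a sparsity pattern or fixed damper positions, as in [25, 26], generally violate (2.2). For such sets, provided they are convex, (3.7) remains a convex upper bound. It would be useful to know how large the gap can be.

## References

[1] N. Aliyev, P. Benner, E. Mengi, and M. Voigt. A subspace framework for ${\mathcal H}_\infty$-norm minimization. *SIAM J. Matrix Anal. Appl.*, 41, 2020.

[2] N. Aliyev, V. Mehrmann, and E. Mengi. Computation of stability radii for large-scale dissipative Hamiltonian systems. arXiv:1808.03574, 2018.

[3] P. Benner, V. Mehrmann, A. Prajapati, and P. Sharma. Computation of structured stability radii for dissipative-Hamiltonian systems. arXiv:2511.14935, 2025.

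[4] P. Benner, V. Mehrmann, A. Prajapati, and P. Sharma. Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems. arXiv:2605.13891, 2026.

[5] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[6] J. V. Burke, A. S. Lewis, and M. L. Overton. Optimization and pseudospectra, with applications to robust stability. *SIAM J. Matrix Anal. Appl.*, 25, 2003.

[7] J. M. Danskin. *The Theory of Max-Min*. Springer, 1967.

[8] N. Gillis and P. Sharma. Minimal-norm static feedbacks using dissipative Hamiltonian matrices. arXiv:1907.06883, 2019.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] N. Guglielmi and C. Lubich. Matrix stabilization using differential equations. *SIAM J. Numer. Anal.*, 55, 2017.

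[11] X. Guo and B. Hu. Global convergence of direct policy search for state-feedback ${\mathcal H}_\infty$ robust control: a revisit of nonsmooth synthesis with Goldstein subdifferential. *NeurIPS*, 2022.

[12] Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris, 1968.

[13] R. Hettich and K. O. Kortanek. Semi-infinite programming: theory, methods, and applications. *SIAM Rev.*, 35, 1993.

[14] D. Hinrichsen and A. J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems Control Lett.*, 8, 1986.

[15] K. Huang, Y. C. Eldar, and N. D. Sidiropoulos. Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms. *IEEE Trans. Signal Process.*, 64, 2016.

[16] T. Iwasaki and S. Hara. Generalized KYP lemma: unified frequency domain inequalities with design applications. *IEEE Trans. Automat. Control*, 50, 2005.

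[17] R. E. Kalman. When is a linear control system optimal? *J. Basic Eng.*, 86, 1964.

[18] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[19] C. Mehl, V. Mehrmann, and P. Sharma. Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations. *SIAM J. Matrix Anal. Appl.*, 37:1625–1654, 2016.

[20] E. Mengi. Large-scale and global maximization of the distance to instability. *SIAM J. Matrix Anal. Appl.*, 39, 2018.

[21] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

[22] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28, 1996.

[23] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[24] T. J. Schaefer. The complexity of satisfiability problems. *Proc. 10th ACM Symposium on Theory of Computing*, 1978.

[25] Z. Tomljanović, C. Beattie, and S. Gugercin. Damping optimization of parameter dependent mechanical systems by rational interpolation. arXiv:1707.01789, 2017.

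[26] M. Ugrica Vukojević, P. Goyal, and Z. Tomljanović. A scalable framework for simultaneously optimizing damper positions and viscosities. arXiv:2609.01398, 2026.

[27] S.-P. Wu, S. Boyd, and L. Vandenberghe. FIR filter design via spectral factorization and convex optimization. In *Applied and Computational Control, Signals, and Circuits*, vol. 1. Birkhäuser, 1999.

[28] Y. Zheng, C.-F. Pai, and Y. Tang. Benign nonconvex landscapes in optimal and robust control, Part II: extended convex lifting. arXiv:2406.04001, 2024.

[29] K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
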